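# Conservative Adjudication Amongst Diverse Classifiers from Bounds on Coincident Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal adjudication of $n$ redundant binary classifiers requires their whole joint failure distribution. An assessor usually has much less: upper bounds on how often single classifiers fail, and on how often small groups fail together. We determine the least expected loss that such bounds guarantee, with no independence assumption, and what it takes to attain it.

With bounds on singles and pairs, a weighted vote with a random threshold is exactly optimal, provided the pairwise bounds ignore the failure type. Otherwise, voting can be arbitrarily bad. However, when each bound concerns one event, the ROC convex hull theorem has a pairwise analogue, accurate to a factor $O(\log n\log\log n)$.

Our main results are computational. For pairwise bounds, efficient adjudication without memory reduces to and from Min 2CNF Deletion, with constant approximation factors preserved up to $1+\varepsilon$ (non-uniformly in one direction). For $J$ bounds involving triples, no efficient memoryless scheme comes within a factor $J^{1-\varepsilon}$ of optimal, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Yet for positive bounds on groups of any size, an efficient adjudicator that remembers past responses comes within a factor $1+\varepsilon$, plus the cost of $J/\varepsilon$ false alarms. It never needs to learn which responses were correct.

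**Keywords:** reliability assessment, binary classification, diverse redundancy, optimal adjudication, conservative assessment

## 1 Introduction

A redundant system needs a rule that turns its classifiers' responses into one decision. The rule with the least expected loss is easy to describe: for each response pattern, choose the cheaper of the two possible errors [7]. But this uses $2^{n+1}$ probabilities, most of which cannot be estimated. Nor can they be obtained by multiplication, since independently developed software does not fail independently [9, 19, 22].

Salako [31] studied how optimal adjudication, and random choice amongst classifiers, trade reliability against the size of losses. He noted a likeness to portfolio theory, in which means and covariances suffice to choose investments. He also argued that claims should hold in the worst case consistent with the evidence. Together these ideas raise a question. *If only low-order failure statistics are bounded, which adjudicator should be built, and what can be claimed for it?*

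This paper makes the following contributions:

1. We express the best guaranteed loss as the value of a covering problem, and compute a loss that no amount of redundancy removes (Proposition 1, Corollary 1).
2. We show that randomised weighted voting is exactly optimal for pairwise evidence that ignores failure type. Without this condition it can fail for five classifiers (Theorem 1).
3. For separate bounds on singles and pairs, we give simple adjudicators whose hybrids match any adjudicator on both error rates at once, up to a factor $O(\log n\log\log n)$. A factor $\Omega(\log n)$ is necessary for these adjudicators (Theorem 2).
4. We locate the limits of efficient memoryless adjudication. Individual bounds are easy, pairwise bounds correspond to Min 2CNF Deletion, and bounds on triples admit essentially no approximation unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 3).
5. We show that unlabelled operating history removes this obstacle, although it cannot improve the worst-case loss itself (Theorem 4).

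Section 2 reviews related work and section 3 sets up the model. Section 4 characterises the guarantees, and section 5 asks how to attain them. Section 6 concludes. Proofs are in section 7.

## 2 Critical Context and Related Work

For independent failures, weighted voting is optimal [26]. For unknown dependence with only individual error rates given, nothing beats the best single source [28]. The guaranteed operating points are then those of the ROC convex hull [29]. Evidence about pairs is thus the first that can justify redundancy.

The C-bound [21] and the tandem bound [25] use such evidence, through the first two moments of a weighted failure count. They bound the error of a vote, but can be far from the best guarantee. If three classifiers fail on disjoint events of probability $1/6$, their majority never fails, while the tandem bound is at least $2/9$.

Minimax classification from pairwise marginals has been approached by relaxations [8]. A factor of two is known under a separability condition [30]. Balsubramani and Freund [3] proved that a clipped linear vote is minimax when individual accuracies are bounded and all the response patterns to be classified are known in advance; see also [10]. They later treated richer constraints and learned the weights from unlabelled data [4]. Theorem 1 obtains the same form of rule from pairwise evidence, with the patterns unknown. Theorem 4 follows their idea of using unlabelled data, and gives a relative-error guarantee under adaptively changing demand distributions.

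Our duality argument is of the classical kind for bounds on probabilities [13]. From combinatorial optimisation we borrow region growing [18, 33], approximate separation [15] and an approximation algorithm [1]. The advice argument behind Theorem 3 is in the spirit of Ko [20] and Drucker [6]. To our knowledge, the correspondence between adjudication and clause deletion is new, as is the separation between adjudicators with and without memory.

## 3 A Statistical Model of Coincident Failure

Let $Y=1$ if a demand requires an alarm and $Y=0$ otherwise, with $\gamma=P(Y=1)\in(0,1)$. The responses form a pattern $X\in\{0,1\}^n$. A false positive (FP) costs $l_0>0$ and a false negative (FN) costs $l_1>0$.

An *adjudicator* is a function $f:\{0,1\}^n\to[0,1]$, giving the probability of an alarm. This includes *hybrids*, which choose at random amongst other adjudicators.

A *coincidence* $e=(c,T)$ consists of a class $c\in\{0,1\}$ and a non-empty set $T$ of classifiers. It *fires* at $x$ if $x_i=1-c$ for all $i\in T$. It *occurs* if it fires and $Y=c$, so that every member of $T$ fails.

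The *evidence* is a list of inequalities
$$\mathbb E[g_j(Y,X)]\le b_j,\qquad j=1,\dots,J,\qquad b_j\ge0. \tag{1}$$
Two of them are $P(Y=0)\le1-\gamma$ and $P(Y=1)\le\gamma$. In the others, $g_j$ is a non-negative combination of indicators that coincidences occur. We use the following terms.

- The evidence has *order* $k$ if it involves only sets with $|T|\le k$.
- It is *separate* if each $g_j$ is one indicator. A bound on an average over pairs is not separate.
- It is *type-blind* if it has order 2 and each $g_j$ gives $(0,T)$ and $(1,T)$ equal coefficients whenever $|T|=2$. Individual FP and FN rates may still be bounded separately.

Where we say *signed* evidence, we allow arbitrary real coefficients and bounds, provided some distribution satisfies them. This covers exact means and covariances.

The *conservative optimum* is
$$V=\min_f\ \max_{P\text{ satisfying (1)}}\ \mathbb E_P\big[l_0f(X)\mathbf 1_{Y=0}+l_1(1-f(X))\mathbf 1_{Y=1}\big].$$
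Loss is linear in $P$. So $V$ is unchanged if (1) is read as bounding posterior expectations, as in conservative Bayesian inference [5, 31].

## 4 The Conservative Loss-size vs Reliability Trade-off

Write $g=(g_j)_j$, $b=(b_j)_j$ and
$$h(x)=\frac{g(0,x)}{l_0}+\frac{g(1,x)}{l_1}.$$
A *certificate* is a vector $y\ge0$ with $y\cdot h(x)\ge1$ for every pattern $x$. Its *cost* is $b\cdot y$.

**Proposition 1.** *$V$ is the least cost of a certificate. For any certificate $y$, the adjudicator $f_y(x)=\min\{1,\ y\cdot g(0,x)/l_0\}$ guarantees expected loss at most $b\cdot y$. Moreover, there is one distribution satisfying (1) under which every adjudicator has expected loss at least $V$.*

Appendix A proves this, and the following counterpart of undiversifiable risk.

**Corollary 1.** *Let $n\ge3$. Suppose the evidence says only that each pair has coincident FP probability at most $a_0>0$ and coincident FN probability at most $a_1>0$. Put*
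$$V_\infty=\min\Big\{l_0(1-\gamma),\ l_1\gamma,\ \big(\sqrt{l_0a_0}+\sqrt{l_1a_1}\big)^2\Big\}.$$
*Then $V_\infty\le V\le \frac{n(n-1)}{(n-2)^2}V_\infty$.*

### 4.1 Implications for Voting

**Theorem 1.** *For type-blind evidence, signed or not, there are weights $d_0,\dots,d_n$ such that $V$ is attained by the rule*
$$\text{raise an alarm iff }\ d_0+\sum_{i=1}^n d_ix_i\ge U,\qquad U\text{ uniform on }[-l_1,l_0].$$

The proof is in appendix B. Fixing $U$ at the midpoint of its range gives a deterministic vote. This at most doubles each error probability, so it guarantees $2V$.

Type-blindness cannot be dropped. Take five classifiers and $\gamma=1/2$. Suppose the pairs $12,13,45$ never share an FP, and the pairs $23,14,15$ never share an FN. The rule "alarm iff one of $12,13,45$ alarms unanimously" then never fails, so $V=0$.

The evidence allows the following eight alarm sets, each with probability $1/8$:
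$$Y=0:\ 234,\ 235,\ 14,\ 15;\qquad\qquad Y=1:\ 12,\ 13,\ 245,\ 345.$$
Each classifier appears twice in each list, so no weighted vote separates the lists. Every hybrid of weighted votes therefore fails with probability at least $1/8$.

### 4.2 Implications for Hybrid Adjudicators

Consider separate evidence of order 2. Form a directed graph on the $2n$ vertices $(i,0)$ and $(i,1)$. Each bounded coincidence $(c,\{i,j\})$ contributes the arcs
$$(i,1-c)\to(j,c),\qquad (j,1-c)\to(i,c),$$
where $i=j$ is allowed. These arcs are the implications that hold when the coincidence does not fire.

A *loop* is the set of coincidences on a closed walk through both $(i,0)$ and $(i,1)$, for some $i$. By the standard criterion for 2-satisfiability [2], a set of coincidences has a firing member at every pattern exactly when it contains a loop.

The associated *loop rule* raises an alarm iff a class-0 member of the loop fires. Whenever this rule fails, some member of the loop occurs. Its FP probability is thus at most the sum of the loop's class-0 bounds, and its FN probability is at most the sum of the class-1 bounds. Single classifiers, 2-out-of-3 voting and the five-classifier rule above are all loop rules.

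Write $\overline{\mathrm{FP}}(f)$ and $\overline{\mathrm{FN}}(f)$ for the worst-case probabilities of the two errors.

**Theorem 2.** *Let the evidence be separate and of order 2, and put $\kappa=16\ln(4n)\ln\log_2(4n)$. For every adjudicator $f$ there is a hybrid $f'$ of at most two loop rules or constant rules with*
$$\overline{\mathrm{FP}}(f')\le\kappa\,\overline{\mathrm{FP}}(f),\qquad \overline{\mathrm{FN}}(f')\le\kappa\,\overline{\mathrm{FN}}(f).$$
*For order 1, the factor $\kappa$ can be replaced by $1$. For order 2, it cannot be replaced by $o(\log n)$.*

The proof is in appendix C. The same hybrid approximates both the guaranteed unreliability of $f$ and its guaranteed loss, whatever the loss sizes. The order-1 case recovers the ROC convex hull.

## 5 Attaining the Conservative Optimum

### 5.1 Adjudication Without Memory

A *memoryless scheme* is a polynomial-time randomised algorithm, or a polynomial-size family of randomised circuits. It receives the losses, the evidence (with rational data) and the current pattern, and returns a decision. It has *ratio* $\alpha$ if it always guarantees expected loss at most $\alpha V$. It need not output a certificate, so hardness of computing $V$ would not by itself limit such schemes.

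*Min 2CNF Deletion* asks for an assignment minimising the weight of violated clauses in a 2-CNF formula. Its *$C$-gap problem* is to distinguish formulas with optimum at most $\theta$ from those with optimum at least $C\theta$. Here $\theta\ge1$ is given and clauses may be repeated.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

*(a) For order 1, an optimal adjudicator can be constructed in polynomial time.*

*(b) For order 2, a polynomial-time $\alpha$-approximation for Min 2CNF Deletion yields a polynomial-time construction of an adjudicator guaranteeing $(1+\varepsilon)\alpha V$. Conversely, a memoryless scheme with constant ratio $\alpha$ yields polynomial-size circuits for the $C$-gap problem, for every constant $C>\alpha$.*

*(c) For any order, if all $b_j>0$, ratio $J$ is achievable.*

*(d) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no memoryless scheme has:*

- *ratio $J^{1-\varepsilon}$ for separate evidence of order 3;*
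- *ratio $J^{1-\varepsilon}$ for signed evidence of order 2;*
- *ratio $\alpha_0$ for separate evidence of order 2, where $\alpha_0>1$ is an absolute constant.*

*All the lower bounds hold even when every $b_j$ is positive.*

The proof is in appendix D. Min 2CNF Deletion has a randomised $O(\sqrt{\log n})$-approximation [1]. So, with high probability, one can construct an adjudicator guaranteeing $O(\sqrt{\log n})\,V$ from pairwise bounds.

In the other direction, the gap problem is NP-hard for $C<11/8$ [14], and for every constant $C$ under the Unique Games Conjecture [17]. A recent preprint [27] announces unconditional hardness within every constant factor for the special case Min-UnCut. Granting that result in the usual gap form, pairwise evidence admits no constant ratio unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

The signed evidence used for (d) consists of bounds on mean squares of linear combinations of failure indicators, within each class. These are the analogues of portfolio risks, so (d) also marks a limit of the analogy with finance.

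### 5.2 Adjudication With Memory

Now let $N$ demands arrive in sequence. Assume only that the distribution of each demand, conditional on everything before it, satisfies (1). The demands may be dependent, and the classifiers may be retrained or patched. The adjudicator sees the patterns but never the true classes.

**Theorem 4.** *Let the evidence have any order, with all $b_j>0$, and let $\varepsilon>0$.*

*(a) There is a sequential adjudicator whose expected total loss is at most*
$$(1+\varepsilon)NV+Jl_0/\varepsilon .$$

*(b) Suppose the evidence is separate. Given an FN budget $B>0$, let $A=\min\{\overline{\mathrm{FP}}(f):\overline{\mathrm{FN}}(f)\le B\}$. There is a sequential adjudicator whose FN probability on every demand is at most $(1+\varepsilon)B$, and whose expected number of FPs is at most $(1+\varepsilon)NA+2J/\varepsilon$.*

*Neither adjudicator needs to know $V$ or $A$. Each can be implemented in time polynomial in the input size, $N$ and $1/\delta$, at the price of altering each decision with probability at most $\delta$.*

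The proof is in appendix E. The adjudicator uses a random vector that passes the certificate test on all patterns seen so far.

The leading term in (a) is best possible. Under independent demands from the distribution in Proposition 1, every procedure has expected loss at least $NV$, even if it is told all past classes. In the worst case, then, the benefit of operating history is purely computational.

## 6 Conclusions

Bounds on coincident failures support guarantees for redundant classifiers with no assumption of independence. For pairwise bounds, whether failure types are recorded matters to the architecture. If they are not, randomised weighted voting is optimal. If they are, other rules can be far better.

Subject to standard complexity assumptions, no efficient memoryless scheme always attains the best guarantee. An adjudicator that remembers unlabelled responses comes arbitrarily close over long operation.

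Two gaps remain. The bounds in Theorem 2 differ by a factor $\log\log n$. Also, the converse in Theorem 3(b) uses bounds on sums over pairs. For separate pairwise bounds we have excluded only some constant ratio. All the guarantees depend on the evidence remaining valid in operation.

## 7 Appendices

### A. Proofs of Proposition 1 and Corollary 1

Let $y$ be a certificate. Then $l_0f_y(x)\le y\cdot g(0,x)$ by definition. Also $l_1(1-f_y(x))\le y\cdot g(1,x)$, because $y\cdot h(x)\ge1$. Taking expectations bounds the loss by $b\cdot y$. This step uses only $g\ge0$.

Certificates exist, because of the two bounds on $Y$. Let $V'$ be their least cost. By linear programming duality there are masses $m(x)\ge0$ with
$$\sum_x m(x)h(x)\le b \tag{2}$$
and $\sum_xm(x)=V'$.

Given any $m\ge0$ satisfying (2), put probability $m(x)/l_c$ on $(Y,X)=(c,x)$. By (2), all the inequalities (1) hold. Complete each class to its required probability by adding mass at the pattern where every classifier is correct. No coincidence occurs there, so (1) still holds.

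Under this distribution, any $f$ loses at least $m(x)f(x)+m(x)(1-f(x))=m(x)$ at $x$. Hence $V\ge\sum_xm(x)$, which proves the proposition.

For the corollary, put $\theta=\sqrt{l_0a_0}/(\sqrt{l_0a_0}+\sqrt{l_1a_1})$. Let $m$ be $V_\infty$ times the law of $n$ independent Bernoulli($\theta$) responses. This satisfies (2), so $V\ge V_\infty$.

For the upper bound, give each FP pair the multiplier $2l_0/(\theta(n-2)^2)$ and each FN pair the multiplier $2l_1/((1-\theta)(n-2)^2)$. At a pattern with $s$ alarms, Cauchy–Schwarz gives
$$y\cdot h(x)\ge\frac1{(n-2)^2}\left(\frac{(s-1)_+^2}{\theta}+\frac{(n-s-1)_+^2}{1-\theta}\right)\ge1 .$$
The cost is $\frac{n(n-1)}{(n-2)^2}(\sqrt{l_0a_0}+\sqrt{l_1a_1})^2$. The constant rules supply the other two terms of $V_\infty$. ∎

### B. Proof of Theorem 1

Let $f$ attain $V$. Apply linear programming duality to the maximisation of its loss over distributions satisfying (1). This gives $y\ge0$ and $z\in\mathbb R$ with $z+b\cdot y=V$, such that the functions $q_c(x)=z+y\cdot g(c,x)$ satisfy
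$$q_0\ge l_0f,\qquad q_1\ge l_1(1-f).$$
In particular $q_0,q_1\ge0$ and $l_1q_0+l_0q_1\ge l_0l_1$.

Put $D=q_0-q_1$. By type-blindness, each pair contributes to $D$ a multiple of
$$x_ix_j-(1-x_i)(1-x_j)=x_i+x_j-1.$$
So $D$ is affine. The inequality $l_1q_0+l_0q_1\ge l_0l_1$ rearranges to each of
$$q_0\ge l_0\frac{l_1+D}{l_0+l_1},\qquad q_1\ge l_1\frac{l_0-D}{l_0+l_1}.$$

Let $f'$ be $(l_1+D)/(l_0+l_1)$ clipped to $[0,1]$. This is the rule "alarm iff $D(x)\ge U$". Since $q_0,q_1\ge0$, we get $q_0\ge l_0f'$ and $q_1\ge l_1(1-f')$. The expected loss of $f'$ is therefore at most $\mathbb E[q_Y(X)]\le V$. ∎

### C. Proof of Theorem 2

The following lemma is Seymour's region-growing argument [33]. We include the proof for completeness.

**Lemma 1.** *Consider a digraph on $\nu\ge2$ vertices, with arc weights $w\ge0$ and lengths $\ell\ge0$. Suppose $\sum w\ell\le W$, where $W>0$, and put $\Lambda=\ln\log_2(2\nu)$. One can delete arcs of total weight at most $8W\Lambda\ln(2\nu)$ so that no two vertices originally at round-trip distance at least $1$ remain strongly connected.*

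*Proof.* For a vertex set $H$, let $\operatorname{vol}H=|H|W/\nu+\sum w\ell$, summing over arcs inside $H$. We show by induction on $|H|\ge1$ that deleting weight $4\Lambda\,v\ln(\nu v/W)$ suffices inside $H$, where $v=\operatorname{vol}H$. Since $v\le2W$, this proves the lemma.

If $H$ contains a pair that must be separated, it contains $s,t$ with $d(s,t)\ge1/2$, where $d$ is distance within $H$. For $0\le r<1/4$, define
$$B_r=\{u\in H:d(s,u)\le r\},\qquad \phi(r)=\operatorname{vol}B_r+\sum w_{uu'}\,(r-d(s,u)).$$
The sum is over arcs from $u\in B_r$ to $u'\in H\setminus B_r$. Define the analogous quantity for balls directed into $t$.

The two kinds of ball are disjoint. The portions counted on an arc between them total at most its length. So the two quantities sum to at most $v$, for any two such radii. Reversing all arcs if necessary, we may assume $W/\nu\le\phi(r)\le v/2$ throughout.

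The function $\phi$ is non-decreasing and piecewise linear. Its slope is the weight $\operatorname{cut}(r)$ of the arcs leaving $B_r$. Also, $\ln\log_2(v/\phi(r))$ is non-increasing with values in $[0,\Lambda]$, so its slope is at least $-4\Lambda$ somewhere. At such a radius,
$$\operatorname{cut}(r)\le4\Lambda\,\phi\ln(v/\phi).$$

Delete these arcs, and apply induction to $B_r$ and $H\setminus B_r$. Their volumes are at most $\phi$ and $v-\phi$. The total deleted weight is at most
$$4\Lambda\left[\phi\ln\frac v\phi+\phi\ln\frac{\nu\phi}W+(v-\phi)\ln\frac{\nu v}W\right]=4\Lambda\,v\ln\frac{\nu v}W.\qquad∎$$

*Upper bound.* Fix the losses and an optimal certificate $y$. For a coincidence $e$ of class $c$, put $w_e=y_e/l_c$ and $\ell_e=l_cb_e$, and give its arcs this weight and length. Rescale the multipliers of the two bounds on $Y$ in the same way, and call their sum $w_\emptyset$. Then, at every pattern,
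$$w_\emptyset+\sum_{e\text{ fires}}w_e\ge1. \tag{3}$$

Let $D$ be the least of $l_0(1-\gamma)$, $l_1\gamma$ and the round-trip distances between $(i,0)$ and $(i,1)$. Note that $V\ge Dw_\emptyset+\sum_ew_e\ell_e$. We claim that $D\le\kappa V$.

Assume $D>0$. Apply Lemma 1 with lengths $\ell/D$, with $\nu=2n$, and with $W$ decreasing to $2\sum_e w_e\ell_e/D$. Discard every coincidence that loses an arc. The discarded weight is at most $\kappa\sum_ew_e\ell_e/D$.

The remaining coincidences contain no loop, so at some pattern none of them fires. There, (3) gives
$$1\le w_\emptyset+\kappa\sum_ew_e\ell_e/D\le\kappa V/D,$$
as claimed.

For order 1, minimising (3) over patterns gives $w_\emptyset+\sum_i\min(w_{(0,\{i\})},w_{(1,\{i\})})\ge1$, with absent bounds given weight zero. Hence $D\le V$.

Now assign each loop the point whose coordinates are the sums of its class-0 and class-1 bounds. Assign the constant rules the points $(1-\gamma,0)$ and $(0,\gamma)$. We have shown that, for all $l_0,l_1>0$, one of these finitely many points $(p_0,p_1)$ satisfies
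$$l_0p_0+l_1p_1\le\kappa V\le\kappa\big(l_0\overline{\mathrm{FP}}(f)+l_1\overline{\mathrm{FN}}(f)\big).$$
By separation in the plane, some point of their convex hull is coordinatewise at most $\kappa(\overline{\mathrm{FP}}(f),\overline{\mathrm{FN}}(f))$. A minimal such point lies on an edge of the hull, so it is a mixture of at most two rules.

*Lower bound.* For infinitely many $n$ there are 18-regular graphs on $n$ vertices with girth $\Gamma=\Omega(\log n)$ and least eigenvalue at least $-2\sqrt{17}$ [24]. Every bipartition of such a graph leaves uncut at least a fraction $\frac12-\frac{\sqrt{17}}{18}>\frac14$ of its edge set $E$.

Take unit losses and $\gamma=1/2$. Bound both coincidences of every edge by $\beta=1/(2|E|)$. The multipliers $4/|E|$ form a certificate, so some $f$ has both worst-case error probabilities at most $8\beta$.

Consider the following distribution. For each edge, with probability $\beta$, we have $Y=0$ and exactly that pair alarms. Otherwise $Y=1$ and every classifier alarms. This satisfies the evidence.

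The arcs of any loop contain a simple path from some $(i,1)$ to $(i,0)$. This path projects to an odd closed walk in the graph, so it has at least $\Gamma$ arcs. They alternate in class, beginning with class 0, and each coincidence supplies only two arcs. The loop thus has at least $\Gamma/4$ class-0 members, and its rule fails with probability at least $\beta\Gamma/4$.

Constant rules fail with probability $1/2\ge\beta\Gamma/4$. The same lower bound therefore holds for every hybrid of these rules. ∎

### D. Proof of Theorem 3

*Algorithms.* For order 1, $y\cdot h(x)$ can be minimised one coordinate of $x$ at a time. The ellipsoid method [12] then finds an optimal certificate, proving (a).

For order 2, $y\cdot h(x)$ is a non-negative constant plus a weighted count of violated 2-clauses. Given $u\ge0$, run the ellipsoid method on the set of certificates of cost at most $u$. At a query $y\ge0$ with $b\cdot y\le u$, use the approximation algorithm to find a pattern $x$.

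- If $y\cdot h(x)<1$, return this violated constraint.
- Otherwise stop, since $\alpha y$ is a certificate of cost at most $\alpha u$.

In polynomial time, we either stop in this way or prove that $V>u$. The number $V$ is rational of polynomial bit-length. Trying $u=0$ and then bisecting gives a certificate of cost at most $(1+\varepsilon)\alpha V$. This proves the first half of (b).

For (c), put $y_j=1/b_j$ and raise an alarm with probability $y\cdot g(0,x)/(l_0\,y\cdot h(x))$. An optimal certificate is coordinatewise at most $Vy$, so $y\cdot h(x)\ge1/V$. The loss at $(c,x)$ is thus at most $V\,y\cdot g(c,x)$, whose expectation is at most $JV$.

*Lower bounds.* Take unit losses and $\gamma=1/2$. All the lower bounds follow from one lemma.

**Lemma 2.** *Suppose each input $\varphi$ of length $s$ to a promise problem determines, in polynomial time, a block of classifiers with at most $W=\operatorname{poly}(s)$ functions $g_j$ and numbers $b_j\ge0$. Suppose $0\le g_j\le W$, and that $g_j$ vanishes when the whole block is correct. Suppose also that:*

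- *for YES inputs, some random pattern $Z_\varphi$ satisfies $\frac12\mathbb E[g_j(0,Z_\varphi)+g_j(1,Z_\varphi)]\le b_j$ for all $j$;*
- *for NO inputs, these functions admit a certificate $y$ with $b\cdot y\le v$ and $\sum_jy_j\le W$.*

*Form systems from $m=\operatorname{poly}(s)$ disjoint blocks, with each bound relaxed to $b_j+W/(m-1)$. Suppose a memoryless scheme has ratio $\alpha$ on these systems, where*
$$\alpha\left(v+\frac{W^2}{m-1}\right)\le\frac12-\eta \tag{4}$$
*for a constant $\eta>0$. Then the promise problem has polynomial-size circuits.*

*Proof.* We may assume that YES inputs of length $s$ exist. Let $\psi$ be a list of $m-1$ of them. Given $\varphi$, perform this experiment.

1. Arrange the blocks of $\varphi$ and $\psi$ in uniformly random order.
2. Choose a uniform bit $Y$, and a uniform member of $\psi$, called the *liar*.
3. Make every classifier of $\varphi$ respond $Y$, and every classifier of the liar respond $1-Y$.
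4. Give each other block its pattern $Z$, independently of everything else.
5. Run the scheme on this system and pattern.

Let $e(\varphi,\psi)$ be the probability that the scheme's output differs from $Y$.

Suppose $\varphi$ is a NO input. For each fixed order, the experiment's distribution satisfies the relaxed evidence. Indeed, the block of $\varphi$ is always correct, and any other block is the liar with probability $1/(m-1)$. The certificate for $\varphi$ gives $V\le v+W^2/(m-1)$. By (4), $e(\varphi,\psi)\le\frac12-\eta$ for every $\psi$.

Now draw $\varphi$ and the members of $\psi$ independently from any one distribution on YES inputs. Exchange the roles of $\varphi$ and the liar, and complement $Y$. This preserves the law of the experiment and leaves the scheme's input unchanged, but it reverses the correct answer. Hence $\mathbb E\,e(\varphi,\psi)=\frac12$.

By the minimax theorem for finite games, there is therefore one distribution of $\psi$ such that $\mathbb E_\psi\, e(\varphi,\psi)\ge\frac12$ for every YES input $\varphi$ of length $s$.

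Sample $O(s/\eta^2)$ lists from it, together with all the random choices of the experiments. By Hoeffding's inequality, some sample estimates $\mathbb E_\psi\, e(\varphi,\psi)$ to within $\eta/3$ for all inputs of length $s$ at once. Hard-wire that sample into a circuit, and accept iff the estimate exceeds $\frac12-\frac\eta2$. ∎

We apply the lemma four times.

*Converse in (b).* Given a 2-CNF formula with $M$ clauses and a threshold $\theta$, create one classifier per literal. Associate each clause with the class-1 coincidence of its literals, with weight 1. Associate each variable with the class-0 coincidence of its two literals, with weight $M$. The least total firing weight over all patterns equals the formula's optimum.

Let the block's one function $g$ be the weighted sum of the indicators of these coincidences, divided by $\theta$. Let $b=1/2$. For YES inputs, an optimal assignment serves as $Z_\varphi$. For NO inputs, $y=1/C$ is a certificate, so $v=1/(2C)$. Since $\alpha<C$, (4) holds for some $m=O(W^2)$.

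*Separate evidence of order 3.* Use the same coincidences for a 3-CNF formula, each as a separate indicator with $b_j=0$. A satisfying assignment fires none of them. If the formula is unsatisfiable, the all-ones vector is a certificate, so $v=0$. Since $J\le mW+2$, (4) holds with $\alpha=J^{1-\varepsilon}$ and $m=W^{O(1/\varepsilon)}$.

*Signed evidence of order 2.* Use positive 1-in-3 satisfiability, which is NP-complete [32]. Create one classifier per variable, and an extra classifier numbered 0. Write $F_i$ for the failure indicator of classifier $i$. Take the function $\mathbf 1_{Y=1}F_0$ and, for each clause $\{i,j,k\}$, the function
$$\mathbf 1_{Y=0}\,(F_0-F_i-F_j-F_k)^2.$$
Set all the $b_j$ to zero. These functions are non-negative and integer-valued. They all vanish at $x$, for both classes, exactly when $x_0=1$ and $x$ solves the instance. Continue as in the preceding case.

*Separate evidence of order 2.* It is NP-hard to distinguish 3-colourable 5-regular graphs from those in which every 3-colouring leaves a fixed positive fraction of the edges monochromatic [11]. In the second case, if the graph has $r$ vertices, every 3-colourable induced subgraph has at most $(1-\delta_0)r$ vertices. Here $\delta_0>0$ is absolute.

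Create a classifier for each vertex and colour. Use the following coincidences:

- with $b_j=0$, the class-0 pairs formed by two colours of one vertex, or by one colour at adjacent vertices;
- with $b_j=1/3$, every class-1 singleton.

For a YES input, let $Z_\varphi$ encode a proper colouring with its colours randomly permuted. No pair fires, and each classifier is silent with probability $2/3$, as required.

For a NO input, a pattern that fires no pair has at least $(2+\delta_0)r$ silent classifiers. Multipliers $1$ on the pairs and $1/((2+\delta_0)r)$ on the singletons form a certificate, with $v=1/(2+\delta_0)$. So (4) can be met for any $\alpha_0<1+\delta_0/2$. ∎

### E. Proof of Theorem 4

We first recall an estimate of Kalai and Vempala [16]. Let $K\subseteq\mathbb R^J$ be convex with positive volume, and let $y^*\in K$. Suppose $Z(\eta)=\int_Ke^{-\eta\, a\cdot y}\,dy$ is finite for all $\eta>0$. If $y$ has density proportional to $e^{-\eta\,a\cdot y}$ on $K$, then
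$$\mathbb E[a\cdot y]\le a\cdot y^*+J/\eta. \tag{5}$$
To see this, note that
$$\eta^Je^{\eta\,a\cdot y^*}Z(\eta)=\int_{\eta(K-y^*)}e^{-a\cdot z}\,dz.$$
This is non-decreasing in $\eta$, because $K-y^*$ is convex and contains 0. Taking the logarithmic derivative gives (5).

*(a)* Put $\eta=\varepsilon N/l_0$ and
$$K_t=\{y\ge0:\ y\cdot h(X_s)\ge1\text{ for all }s<t\},\qquad Z_t=\int_{K_t}e^{-\eta\,b\cdot y}\,dy .$$
For demand $t$, use fresh randomness to draw $y_t$ with density $e^{-\eta\,b\cdot y}/Z_t$ on $K_t$. On seeing $X_t$, stay silent with probability $\min\{1,\ y_t\cdot g(1,X_t)/l_1\}$.

Given $y_t$, $X_t$ and $Y_t$, the expected loss is at most
$$y_t\cdot g(Y_t,X_t)+l_0\,\mathbf 1\{Y_t=0,\ y_t\notin K_{t+1}\}. \tag{6}$$

Let $y^*$ be an optimal certificate. It lies in every $K_t$. Given the past, $y_t$ is independent of the new demand. So by (1) and (5), the first term of (6) has expectation at most $V+J/\eta$.

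Given the past and $X_t$, the probability that $y_t\notin K_{t+1}$ is
$$1-Z_{t+1}/Z_t\le\ln(Z_t/Z_{t+1}).$$
Since $h\ge0$, the set $K_{N+1}$ contains $y^*+\mathbb R_+^J$. Hence $Z_{N+1}\ge e^{-\eta V}Z_1$, and these probabilities sum to at most $\eta V$. The expected total loss is therefore at most
$$N(V+J/\eta)+l_0\eta V=(1+\varepsilon)NV+Jl_0/\varepsilon .$$

*(b)* Take unit losses. Split the multipliers by class as $y=(u,v)$, and the bounds as $b=(b^0,b^1)$. Let $f$ attain $A$.

By the completion argument of appendix A, $\overline{\mathrm{FP}}(f)$ is a maximum over non-negative measures obeying the class-0 bounds. The same holds for $\overline{\mathrm{FN}}(f)$ and class 1. Duality then gives $y^*=(u^*,v^*)\ge0$ with
$$y^*\cdot g(0,\cdot)\ge f,\qquad y^*\cdot g(1,\cdot)\ge1-f,\qquad b^0\cdot u^*=A,\qquad b^1\cdot v^*\le B.$$
In particular, $y^*$ is a certificate.

Run the same procedure with two changes. Add the constraint $b^1\cdot v\le(1+\varepsilon)B$ to each $K_t$. Use the density proportional to $e^{-\eta\,b^0\cdot u}$, with $\eta=\varepsilon N$. The FN guarantee follows directly from (6) and the added constraint.

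The set $K_{N+1}$ contains $y^*+\{(u,v)\ge0:b^1\cdot v\le\varepsilon B\}$. Hence
$$\ln(Z_1/Z_{N+1})\le\eta A+J\ln(1+1/\varepsilon).$$
By (5) and (6), the expected number of FPs is at most
$$N(A+J/\eta)+\eta A+J\ln(1+1/\varepsilon)\le(1+\varepsilon)NA+2J/\varepsilon .$$

Finally, each $y_t$ has a log-concave density on an explicitly given, full-dimensional rational polyhedron. Such a density can be sampled in polynomial time to within total variation distance $\delta$ [23]. This alters each decision with probability at most $\delta$. ∎
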